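# Finite-sample theory of simplicial depth in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial depth (SD) of an absolutely continuous distribution on $\mathbb R^d$ never exceeds $2^{-d}$. The classical bounds for $U$-statistics guarantee an error that is small on this scale only for exponentially large samples. We prove that polynomially many observations suffice, for every such distribution. The sample SD has error $o_{\mathsf P}(2^{-d})$ at any given point if $n\gg d^{3/2}$, and, when defined with open simplices, uniformly over $\mathbb R^d$ if $n\gg d^2\log d$. No estimator can improve the first threshold, or the second by more than the logarithm, even for Gaussian data. Our bounds are non-asymptotic and contain both the $\sqrt n$-rate and the faster $n$-rate at centers of symmetry. They yield confidence intervals that need no resampling. For Gaussian data and points near the center, we show that the sample SD has a lognormal limit when $d\to\infty$ and $n$ is proportional to $d^{3/2}$.

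**Key words:** simplicial depth; $U$-statistics; high dimension; concentration; minimax rate

## 1. Introduction: Simplicial depth and the dimension

A depth function measures how central a point $x\in\mathbb R^d$ is for a distribution $P$. One of the oldest is the *simplicial depth* (SD) of Liu (1990). Put $m=d+1$, and let $\mathsf S(y_1,\dots,y_m)$ be the interior of the convex hull of $y_1,\dots,y_m$. For a random sample $\mathcal X_n=\{X_1,\dots,X_n\}$ from an absolutely continuous $P$, the SD and its sample version are

$$SD(x;P)=\mathsf P\big(x\in \mathsf S(X_1,\dots,X_m)\big),\qquad SD_n(x;\mathcal X_n)=\binom nm^{-1}\sum_{i_1<\dots<i_m}\mathbb I\big[x\in \mathsf S(X_{i_1},\dots,X_{i_m})\big].$$

At a given $x$, open and closed simplices give the same value almost surely. For uniform statements the choice matters, because closed simplices give every observation a depth of at least $m/n$.

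For fixed $d$, uniform limit theorems for $SD_n$ go back to Liu (1990), Dümbgen (1992) and Arcones and Giné (1993). Two regimes are familiar:

- If the $U$-statistic $SD_n(x;\mathcal X_n)$ is non-degenerate, it is asymptotically normal at rate $\sqrt n$.
- If $x$ is a center of angular symmetry of $P$, the statistic is degenerate, the rate is $n$, and the limit is a weighted sum of centered $\chi^2$ variables.

Nagy, Wendler and Jentsch (2026) address the resulting difficulty for inference. They estimate the rate by subsampling, and then subsample again to obtain confidence intervals. Their theory is asymptotic and concentrates on the plane, and they point out how little is known about SD when $d>2$.

The first obstacle in higher dimensions is the size of the depth. Wagner and Welzl (2001) proved that

$$SD(x;P)\le 2^{-d}\quad\text{for every absolutely continuous }P\text{ on }\mathbb R^d\text{ and every }x. \tag{1}$$

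Equality holds at centers of angular symmetry (Wendel, 1962). An error bound is therefore informative only if it is smaller than $2^{-d}$, and we work with

$$\rho(x)=2^d\,SD(x;P)\in[0,1],\qquad \rho_n(x)=2^d\,SD_n(x;\mathcal X_n).$$

The general inequality of Hoeffding (1948) gives $\operatorname{Var}\rho_n(x)\le 2^dm\rho(x)/n$, which is small only for exponentially large $n$.

We show that this exponential factor can be removed for every $P$. Section 2 bounds the error of $\rho_n$ at one point and at all points simultaneously, with constants that depend on neither $P$ nor $d$. The required sample sizes are $d^{3/2}$ and, up to a logarithm, $d^2$. Section 3 shows that no estimator does better, and describes the transition at $n\asymp d^{3/2}$. Section 4 gives applications to inference. We do not characterize the degenerate points for $d>2$, a question raised by Nagy et al. (2026), and none of our results needs such a characterization. All proofs are in the Supplementary Material.

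Dimension-free rates are known for the spatial depth (Gnettner et al., 2026). For SD, the closest work we know concerns face counts of isotropic random cones, which Gale duality links to $SD_n$ at the center of a spherical distribution. Hug and Schneider (2016) computed second moments of such counts. Kabluchko (2026) treats face counts as $U$-statistics, and obtains an exponential inequality as well as weighted $\chi^2$ limits when the dimension of the dual configuration is fixed. Kabluchko and Zaporozhets (2020) give exact formulas that include the population SD of a Gaussian law. Our upper bounds assume no symmetry.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $(n)_k=n(n-1)\cdots(n-k+1)$, and $Q^k$ for the $k$-fold product of a measure $Q$. Probability spaces are complete, so events of the form "for some $x$" are measurable.

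## 2. Accuracy of the sample SD

### 2.1. A single point

**Theorem 1** (Variance of $SD_n$). *Let $d\ge1$, let $P$ be absolutely continuous on $\mathbb R^d$, and let $n\ge 3m^{3/2}$. For every $x\in\mathbb R^d$, with $\rho=\rho(x)$,*

$$\operatorname{Var}\rho_n(x)\le V_n(\rho):=\frac{4m\,\rho(1-\rho)}{n}+\frac{10\,m^3\rho}{n^2}.$$

The first term corresponds to the $\sqrt n$-regime and vanishes at a center of symmetry. The second corresponds to the $n$-regime, and it determines how many observations are needed. Since $\rho_n(x)$ is unbiased, it is consistent whenever $n/d^{3/2}\to\infty$.

The proof applies (1) to distributions other than $P$. A reweighting of $P$ controls the linear part of the $U$-statistic. A mixture of $P$ with the vertices of one simplex controls all higher-order parts at once.

### 2.2. All points at once

**Theorem 2** (Uniform concentration of $SD_n$). *There are absolute constants $c,C$ with the following property. Let $P$ be absolutely continuous on $\mathbb R^d$, let $n\ge m$ and $\alpha\in(0,1)$, and suppose that*

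$$\eta:=\frac{m\,\big(d\log n+\log(1/\alpha)\big)}{n}\le c.$$

*Then, with probability at least $1-\alpha$,*

$$|\rho_n(x)-\rho(x)|\le C\Big(\sqrt{(1-\rho(x))\,\eta}+\eta\Big)\qquad\text{for all }x\in\mathbb R^d.$$

In particular, the whole depth function is estimated consistently as $d\to\infty$ if $n/(d^2\log d)\to\infty$.

Here the difficulty is the number of points to be controlled. At accuracy $2^{-d}$, the usual Vapnik–Chervonenkis estimates bound the logarithm of the size of a net by a quantity of order at least $d^2$. We show that $O(d\log n)$ is enough. The reason is that many independent simplices rarely meet, which follows by applying (1) in a dimension of order $d^2$.

## 3. Sharpness of the bounds

### 3.1. Lower bounds for all procedures

Let $P_\theta=N(\theta,I_d)$, and let $\rho_\theta(x)=2^dSD(x;P_\theta)$.

**Theorem 3** (Minimax lower bounds). *There is an absolute constant $c>0$ such that the following holds for all $d\ge 1$ and $x\in\mathbb R^d$.*

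(i) *For every $n$ and every estimator $T$ based on $n$ observations,*
$$\sup_\theta \operatorname{E}_\theta|T-\rho_\theta(x)|\ge c\min\Big\{1,\ \sqrt{m/n}+m^{3/2}/n\Big\}.$$

(ii) *Let $n\ge m^{3/2}$, and let $J$ be a confidence interval that covers $\rho_\theta(x)$ with probability at least $0.9$ under every $P_\theta$. Then, for every $\theta$ with $\|\theta-x\|^2\le1/m$,*
$$\operatorname{E}_\theta \operatorname{length}(J)\ge c\Big(\sqrt{m(1-\rho_\theta(x))/n}+m^{3/2}/n\Big).$$

(iii) *For every $n$ and every estimator $T(\cdot)$ of the depth function,*
$$\sup_\theta \operatorname{E}_\theta\sup_y|T(y)-\rho_\theta(y)|\ge c\min\{1,\ m/\sqrt n\}.$$

Thus, for $n\ge3m^{3/2}$, the sample SD at a point is minimax optimal up to an absolute constant, simultaneously in $n$ and $d$. The uniform rate in Theorem 2 is optimal up to a factor $\sqrt{\log n}$.

### 3.2. The transition at $n\asymp d^{3/2}$

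**Theorem 4** (Phase transition of $SD_n$). *Let $d\to\infty$ and $n=n(d)\ge m$. Let $P=N(\theta,\Sigma)$ with $\Sigma$ non-singular, and suppose that $d\,(x-\theta)^{\mathsf T}\Sigma^{-1}(x-\theta)$ stays bounded. Put $\sigma_n=\sqrt2\,d^{3/2}/(\pi n)$, and let $\xi\sim N(0,1)$.*

(i) *If $\sigma_n\to0$, then $\rho_n(x)/\rho(x)\to1$ in probability. At $x=\theta$, moreover, $(\rho_n(\theta)-1)/\sigma_n\to \xi$ in distribution.*

(ii) *If $\sigma_n\to\sigma\in(0,\infty)$, then $\rho_n(x)/\rho(x)\to\exp(\sigma \xi-\sigma^2/2)$ in distribution.*

(iii) *If $\sigma_n\to\infty$, then $\rho_n(x)/\rho(x)\to0$ in probability.*

Below the threshold, the sample SD is therefore a vanishing fraction of its own expectation. At the threshold, the limit is the same at the center and at the other points considered, although their depth can be any fixed fraction of the maximum. The statements for $x=\theta$ extend to all absolutely continuous elliptical laws, since $SD_n(\theta;\mathcal X_n)$ depends only on the directions of the $X_i-\theta$.

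## 4. Applications to inference

### 4.1. Confidence intervals and bands

**Corollary 5** (Finite-sample confidence sets). *Let $P$ be absolutely continuous and $\alpha\in(0,1)$.*

(i) *If $n\ge3m^{3/2}$, the interval*
$$I_n=\{r\in[0,1]:\ (\rho_n(x)-r)^2\le V_n(r)/\alpha\}$$
*contains $\rho=\rho(x)$ with probability at least $1-\alpha$. Its expected length is at most $C\alpha^{-1}\big(\sqrt{m\rho(1-\rho)/n}+m^{3/2}/n\big)$.*

(ii) *Theorem 2 remains true with $1-\rho(x)$ replaced by the observable quantity $(1-\rho_n(x))_+$.*

The interval $I_n$ uses only the value of the sample depth, and its length is of order $1/n$ at a center of symmetry. For fixed $\alpha\le0.1$, its length has the optimal order at every Gaussian law covered by Theorem 3(ii).

### 4.2. The simplicial median

**Corollary 6** (Rate of the simplicial median). *Let $P=N(\theta,\Sigma)$ with $\Sigma$ non-singular, and let $\widehat\theta$ be any maximizer of $SD_n(\cdot\,;\mathcal X_n)$. If $\eta\le c$, then with probability at least $1-\alpha$,*
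$$(\widehat\theta-\theta)^{\mathsf T}\Sigma^{-1}(\widehat\theta-\theta)\le C\,\frac{d\log n+\log(1/\alpha)}{n}.$$

Up to the logarithm, this is the rate of the sample mean.

### 4.3. Subsampling in high dimension

On our scale, the interval of Nagy et al. (2026) has the endpoints

$$\rho_n(x)+(n_0/n)^{\widehat\gamma}\big(\rho_n(x)-q\big). \tag{2}$$

Here $n_0$ is the subsample size, and $q$ is the empirical $\alpha/2$- or $(1-\alpha/2)$-quantile of the normalized subsample depths. Their preferred estimator $\widehat\gamma$ takes values in $\{1/2,1\}$. They claim validity only in fixed dimension, and Theorem 4 shows that some restriction is necessary.

**Corollary 7** (Subsamples that are too small). *Let $x$ be the center of a non-singular Gaussian law, and fix $\alpha\in(0,1)$. Let $d\to\infty$, $n/d^{3/2}\to\infty$ and $m\le n_0=o(d^{3/2})$. For any $\widehat\gamma$ with values in $\{1/2,1\}$, the coverage probability of (2) tends to zero.*

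For the choice $n_0=\lceil1.25\sqrt n\,\rceil$ used for their confidence intervals, this happens whenever $d^2\le n=o(d^3)$. The interval $I_n$ remains valid in that range.

### 4.4. Limitations

Our errors are measured against the maximal depth $2^{-d}$. They do not give small relative error at points whose depth is far below it. The constants are not optimized, so $I_n$ is conservative in the plane. We do not address the cost of computing $SD_n$, and we do not know whether the logarithm in Theorem 2 is needed.

---

# Supplementary Material

## S.1. Proofs of the theoretical results

Let $A_x=\{(y_1,\dots,y_m): x\in\mathsf S(y_1,\dots,y_m)\}$. This set is open. Adding vanishing Gaussian noise and using Fatou's lemma therefore extends (1) to

$$Q^m(A_x)\le2^{-d}\quad\text{for every Borel probability measure }Q\text{ on }\mathbb R^d. \tag{S.1}$$

By a *family* we mean a permutation-invariant Borel subset of some $A_x$. A tuple with a repeated point belongs to no family.

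### Proof of Theorem 1

The change of measure in the first lemma is the growth transformation of Baum and Eagon (1967).

**Lemma S.1.** *Let $A$ be a family and $Q$ a probability measure on $\mathbb R^d$. Put $r=2^dQ^m(A)$ and $g(y)=2^dQ^{d}\{z:(y,z)\in A\}$. Then $0\le g\le2$ and $m\operatorname{Var}_Qg\le4r(1-r)$.*

*Proof.* Let $A\subset A_x$. The bound $g\le2$ is trivial for $d=1$, and $g(x)=0$. Otherwise, project along $y-x$. If $(y,z)\in A_x$, the common image of $x$ and $y$ is interior to the projected simplex. It is not an extreme point, so it is interior to the convex hull of the $d$ projected points of $z$. Now (S.1) in dimension $d-1$ gives $g(y)\le2$.

We may assume $r>0$. Conditionally on $A$, each coordinate under $Q^m$ has the law $Q'=(g/r)Q$. Put $H=\int (g/r)\log(g/r)\,\mathrm dQ$. By (S.1) for $Q'$ and Jensen's inequality,

$$1\ge2^d(Q')^m(A)=r\operatorname{E}\Big[\prod_{i=1}^m \frac{g(Y_i)}{r}\ \Big|\ A\Big]\ge r\,e^{mH}.$$

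Hence $mH\le\log(1/r)$. If $r=1$, then $H=0$ and $g$ is constant $Q$-almost surely. Let $r<1$. For $0\le u\le2/r$, Taylor's formula gives

$$u\log u-u+1=(u-1)^2\int_0^1\frac{(1-t)\,\mathrm dt}{1-t+tu}\ge\frac{r(u-1)^2}{2}\int_0^1\frac{(1-t)\,\mathrm dt}{r+t(1-r)}\ge\frac{r(u-1)^2\log(1/r)}{4(1-r)}.$$

The last step is Chebyshev's integral inequality for two decreasing functions. Substituting $u=g/r$ and integrating, we get $H\ge \operatorname{Var}_Q(g)\log(1/r)/(4r(1-r))$. ∎

**Lemma S.2.** *For $n\ge2m$,*
$$\operatorname{E}\rho_n(x)^2\le\rho(x)\exp\Big(\frac{m^2(m-1)}{2(n-m+1)(n-2m+1)}\Big).$$

*Proof.* By symmetry,

$$\operatorname{E}\rho_n(x)^2=2^d\operatorname{E}\Big[\mathbb I[(X_1,\dots,X_m)\in A_x]\ \operatorname{E}\big(\rho_n(x)\mid X_1,\dots,X_m\big)\Big].$$

It suffices to bound the conditional expectation by the exponential factor. Fix $X_1,\dots,X_m$, and put $\nu=\sum_{i\le m}\delta_{X_i}$ and $\beta_j=2^d(\nu^j\otimes P^{m-j})(A_x)$. Sorting ordered tuples by the number $j$ of fixed points they use gives

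$$\operatorname{E}\big(\rho_n(x)\mid X_1,\dots,X_m\big)=\frac1{(n)_m}\sum_{j=0}^m\binom mj(n-m)_{m-j}\,\beta_j .$$

Let $b=n-2m+1$. Inequality (S.1) for $Q=(\nu+bP)/(m+b)$ reads

$$\sum_{j=0}^m\binom mj b^{m-j}\beta_j\le(m+b)^m.$$

The ratio $(n-m)_k/b^k$ is non-decreasing for $0\le k\le m$. The conditional expectation is therefore at most

$$\frac{(n-m)_m}{b^m}\cdot\frac{(m+b)^m}{(n)_m}=\prod_{i=0}^{m-1}\frac{1+i/b}{1+i/(b+m)}\le\exp\Big(\binom m2\frac{m}{b(b+m)}\Big).\qquad∎$$

To prove the theorem, we use the Hoeffding decomposition (Lee, 1990, Section 1.6):

$$\operatorname{Var}\rho_n(x)=\sum_{j=1}^m\binom mj^2\binom nj^{-1}\delta_j. \tag{S.2}$$

The numbers $\delta_j\ge0$ do not depend on $n$, and $\delta_1=\operatorname{Var}_Pg$ for $A=A_x$. By Lemma S.1, the term $j=1$ is at most $4m\rho(1-\rho)/n$.

Let $N=\lceil m^{3/2}\rceil+2m-1$, so that $N\le(1+\sqrt2)m^{3/2}\le n$. Lemma S.2 gives $\operatorname{Var}\rho_N(x)\le\sqrt e\,\rho$. Since $\binom Nj/\binom nj\le(N/n)^j$, comparing (S.2) at $n$ and at $N$ yields

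$$\sum_{j\ge k}\binom mj^2\binom nj^{-1}\delta_j\le\sqrt e\,\rho\,(N/n)^k. \tag{S.3}$$

Take $k=2$ and note that $\sqrt e\,(1+\sqrt2)^2<10$. ∎

### Proof of Theorem 2

For a family $A$ and a finite list $Y$ of points, let $Z(Y)=Z_A(Y)$ be $2^d$ times the fraction of the $m$-subsets of $Y$ that belong to $A$. We prove four lemmas. The first two give concentration at one point, the third gives a small net, and the fourth controls the oscillation around points of the net.

**Lemma S.3.** *Let $Y$ have $N\ge m^2$ points. Put $\kappa=(N)_m/N^m$ and $r=\kappa Z(Y)$. Then $r\le1$, $Z(Y)\le2$, and*

$$|Z(Y)-Z(Y\setminus y_i)|\le\frac{8m}N,\qquad\sum_{i=1}^N\big(Z(Y)-Z(Y\setminus y_i)\big)^2\le\frac{64\,m\,r(1-r)}N.$$

*Proof.* We have $\kappa\ge1-m^2/(2N)\ge1/2$ and $N\ge2m$. Apply Lemma S.1 to the empirical measure $Q$ of $Y$, for which $2^dQ^m(A)=r$. Counting the members of $A$ that use $y_i$ gives

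$$Z(Y)-Z(Y\setminus y_i)=\frac{m\,(g(y_i)-r)}{\kappa(N-m)}.$$

Both bounds follow, because $m/(\kappa(N-m))\le4m/N$. ∎

**Lemma S.4.** *Let $n\ge m^2$, $x\in\mathbb R^d$ and $u>0$. With probability at least $1-2e^{-u}$,*
$$|\rho_n(x)-\rho(x)|\le C\Big(\sqrt{\big(1-\rho(x)+m^2/n\big)\,mu/n}+mu/n\Big).$$

*Proof.* Take $A=A_x$ and $\kappa=(n)_m/n^m$. Put $W=1-\kappa Z(\mathcal X_n)$, $W_i=1-\kappa Z(\mathcal X_n\setminus X_i)$ and $a=64m/n$. By Lemma S.3, $W\ge0$, $|W-W_i|\le a/8$ and $\sum_i(W-W_i)^2\le aW$.

Since $W_i$ does not depend on $X_i$, the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) gives, for all real $\lambda$,

$$\lambda \operatorname{E}[We^{\lambda W}]-\operatorname{E}e^{\lambda W}\log \operatorname{E}e^{\lambda W}\le\sum_i\operatorname{E}\big[e^{\lambda W}\phi(-\lambda(W-W_i))\big],\qquad\phi(y)=e^y-y-1.$$

Let $\psi(\lambda)=\log \operatorname{E}e^{\lambda W}$ and $|\lambda|\le1/(2a)$. As $\phi(y)\le y^2$ on $[-1,1]$, we obtain $(\psi(\lambda)/\lambda)'\le a\psi'(\lambda)$. Integration between $0$ and $\lambda$ gives $(1-a\lambda)\psi(\lambda)\le\lambda \operatorname{E}W$ for either sign of $\lambda$. Hence $\psi(\lambda)-\lambda \operatorname{E}W\le2a\lambda^2\operatorname{E}W$.

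By Chernoff's bound, $|W-\operatorname{E}W|\le\sqrt{8au\operatorname{E}W}+4au$ with probability at least $1-2e^{-u}$. Finally, $\kappa\ge1/2$ and $\operatorname{E}W\le1-\rho(x)+m^2/n$. ∎

The next lemma combines (S.1) with the tensor construction of Sarkaria (1992), in the form given by Bárány and Onn (1997). Random colors were used in that construction by Soberón (2018).

**Lemma S.5.** *Let $K\ge1$ be an integer and $M=2^dK$. Let $T_1,\dots,T_M$ be open simplices whose vertices are all independent with law $P$. Call $\{i:x\in T_i\}$ the trace of $x$. The expected number of distinct traces of points of $\mathbb R^d$ is at most $(16m^4K)^d$.*

*Proof.* A *face of codimension $j$*, $1\le j\le d$, is the relative interior of the convex hull of $m-j$ vertices of one simplex. Lift each vertex $X$ to $(X,1)\in\mathbb R^m$. By absolute continuity, the linear spans of faces of distinct simplices are almost surely in general position. They intersect in $\{0\}$ if the codimensions sum to more than $d$, and in a line if they sum to $d$. In particular, no point lies on the boundary of more than $d$ simplices. A *corner* is a common point of faces of distinct simplices whose codimensions sum to $d$.

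*Step 1: from traces to corners.* The points with a given non-empty trace form a bounded set. Let $z$ be the lexicographically smallest point of its closure. Suppose that the codimensions of the faces through $z$ sum to less than $d$. Then some direction is parallel to all these faces. Near $z$, small translations in that direction preserve traces, which contradicts minimality. So $z$ is a corner. Points close to $z$ have at most $2^d$ different traces. The number of traces is thus at most $1+2^d\,\#\{\text{corners}\}$.

*Step 2: the probability that faces meet.* Fix faces of $k\le d$ distinct simplices, with $n_1,\dots,n_k$ vertices and with codimensions summing to $d$. Then $\sum_i n_i=q+1$, where $q=(k-1)m$. We claim that

$$\mathsf P(\text{the faces have a common point})\le(km)^k\,2^{-(k-1)m}. \tag{S.4}$$

This is trivial for $k=1$. For $k\ge2$, choose $w_1,\dots,w_k\in\mathbb R^{k-1}$ whose only linear relation, up to a factor, is $\sum_i w_i=0$. Draw $q+1$ independent vectors $(X_j,1)\otimes w_{I_j}\in\mathbb R^q$, where $X_j\sim P$ and, independently, the color $I_j$ equals $i$ with probability $n_i/(q+1)$.

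The color counts equal $(n_1,\dots,n_k)$ with probability at least $(q+2)^{-k}\ge(km)^{-k}$, since this is the most likely outcome of the multinomial law. Given these counts, the color classes are distributed as the vertex sets of our faces.

A relation $\sum_j\lambda_j(X_j,1)\otimes w_{I_j}=0$ holds exactly when $\sum_{j:I_j=i}\lambda_j(X_j,1)$ is the same for all $i$. By general position, the relations form a line, so the $q+1$ vectors span $\mathbb R^q$. If the faces meet, there is a relation with all $\lambda_j>0$. The origin is then interior to the convex hull of the vectors. By (S.1) in dimension $q$, that event has probability at most $2^{-q}$. This proves (S.4).

*Step 3: counting.* There are at most $M^k$ choices of the $k$ simplices, and at most $\binom{km}{d}\le m^{2d}$ choices of the omitted vertices. Also $(km)^k\le m^{2d}$ and $M^k2^{-(k-1)m}\le2^mK^d$. The expected number of corners is therefore at most $d\,2^m(m^4K)^d$. Step 1 and the inequality $1+2d\,4^d\le16^d$ finish the proof. ∎

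**Lemma S.6.** *Let $A$ be a family, and let $Y$ have $n\ge4m^2$ points. Let $k\ge1$ be an integer such that $t:=512km/n\le1$ and $Z_A(Y)\ge t$. Among all ordered $k$-tuples of disjoint $m$-subsets of $Y$, the fraction with all $k$ members in $A$ is at least $(t/8)(2^{-d}t/4)^k$.*

*Proof.* Let $Y'\subset Y$ have at least $n-km$ points and $Z(Y')>0$. Let $S$ be uniform among the $m$-subsets of $Y'$ that lie in $A$. We first show that

$$\operatorname{E}Z(Y'\setminus S)\ge Z(Y')-256m/n. \tag{S.5}$$

Put $h=\lfloor|Y'|/2\rfloor\ge n/4\ge m^2$, and let $Y_1,Y_2$ be a uniformly random pair of disjoint $h$-subsets of $Y'$. Counting disjoint pairs in $A$ in two ways gives

$$\operatorname{E}[Z(Y_1)Z(Y_2)]=Z(Y')\operatorname{E}Z(Y'\setminus S).$$

When uniformly random points are deleted one at a time, $Z$ is a martingale. By Lemma S.3, its step from a list of size $j>h$ has conditional variance at most $64mZ/j^2$. Hence $\operatorname{E}Z(Y_i)=Z(Y')$ and $\operatorname{Var}Z(Y_i)\le64mZ(Y')/h$. The Cauchy–Schwarz inequality gives $\operatorname{E}[Z(Y_1)Z(Y_2)]\ge Z(Y')^2-64mZ(Y')/h$, and (S.5) follows.

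Now start from $Y$ and remove a uniformly chosen member of $A$ from the remaining points, $k$ times in succession. Stop early if $Z<t/4$ before a removal. By (S.5), the final value of $Z$ has expectation at least $t/2$. That value is at most $2$, and it is below $t/4$ after an early stop. So all $k$ removals are made with probability at least $t/8$.

Each complete sequence of removals has probability at most $(2^{d}\cdot4/t)^k\big/\prod_{l=0}^{k-1}\binom{n-lm}m$. The denominator is the total number of disjoint $k$-tuples, and the claim follows. ∎

We now prove the theorem. Put

$$K=n^4,\quad M=2^dK,\quad B=n^{6d},\quad\varepsilon=n^{-3},\quad k=\lceil7d+\log(4/\alpha)\rceil,\quad t=512km/n .$$

If $c$ is small enough, $\eta\le c$ implies $n\ge4m^2$, $n\ge\log(2B)$, $m^2/n\le\eta$ and $t\le C\eta\le1$. By Lemma S.5, the expected number of traces on $T_1,\dots,T_M$ is at most $B$. Define the pseudometric $\Delta(x,y)=2^dP^m(A_x\triangle A_y)$.

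*Step 1: a net.* Let $\mathcal N$ be a finite set with pairwise distances greater than $\varepsilon$. Two of its points have the same trace with probability at most $e^{-\varepsilon K}=e^{-n}\le1/(2B)$. The number of traces is at least

$$\sum_{y\in\mathcal N}\frac1{\#\{y'\in\mathcal N: y'\text{ has the trace of }y\}}.$$

Jensen's inequality gives $B\ge|\mathcal N|/(1+|\mathcal N|/(2B))$, that is, $|\mathcal N|\le2B$. Take $\mathcal N$ maximal. Every $x$ is then within distance $\varepsilon$ of some $y\in\mathcal N$.

*Step 2: oscillation.* Fix $y\in\mathcal N$. Let $\mathcal C$ consist of the families $A_x\setminus A_y$ and $A_y\setminus A_x$ with $\Delta(x,y)\le\varepsilon$. Let $p$ be the probability that $T_1,\dots,T_k$, viewed as tuples of vertices, all lie in a common member of $\mathcal C$. We bound $p$ by double sampling, as in Vapnik and Chervonenkis (1971).

Condition on $T_1,\dots,T_k$ and fix such a member $A$. The expected number of the other simplices in $A$ is at most $\varepsilon K=n$. With probability at least $1/2$, therefore, $A$ contains at most $k+2n\le3n$ of all $M$ simplices. The class $\mathcal C$ cuts out at most twice as many subsets of $\{1,\dots,M\}$ as there are traces. By exchangeability,

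$$\frac p2\le2B\binom{3n}k\Big/\binom Mk\le2B\big(3\cdot2^{-d}n^{-3}\big)^k.$$

The fraction of disjoint $k$-tuples of $m$-subsets of $\mathcal X_n$ that lie in a common member of $\mathcal C$ has expectation $p$. Lemma S.6, Markov's inequality and $t\ge1024/n$ give

$$\mathsf P\big(Z_A(\mathcal X_n)\ge t\text{ for some }A\in\mathcal C\big)\le\frac{32B}{t}\Big(\frac{12}{tn^3}\Big)^k\le Bn^{1-2k}.$$

The sum of these probabilities over $y\in\mathcal N$ is at most $2n^{12d+1-2k}\le\alpha/2$. Outside the exceptional event, $|\rho_n(x)-\rho_n(y)|\le t$ whenever $y\in\mathcal N$ and $\Delta(x,y)\le\varepsilon$. For such pairs also $|\rho(x)-\rho(y)|\le\varepsilon$.

*Step 3: the points of the net.* Apply Lemma S.4 to each $y\in\mathcal N$ with $u=\log(8B/\alpha)$. The total failure probability is at most $\alpha/2$. The quantities $mu/n$, $m^2/n$, $t$ and $\varepsilon$ are all at most $C\eta$, so Step 2 gives the asserted bound for every $x$. ∎

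### Proof of Theorem 3

**Lemma S.7.** *We have $\rho_\theta(x)=R(\|x-\theta\|^2)$, where $R(0)=1$ and*
$$\frac m\pi\,e^{-mv/2}\le-R'(v)\le\frac m2 .$$
*If $d\to\infty$ and $dv\to\beta<\infty$, then $R(v)\to e^{-\beta/\pi}$.*

*Proof.* Let $\mathbf X$ be the $d\times m$ matrix with columns $X_i-x$, and let $v=\|x-\theta\|^2$. The depth is the expected number of unit vectors $\lambda$ with positive entries and $\mathbf X\lambda=0$. By the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6), it equals the integral over such $\lambda$ of the density of $\mathbf X\lambda$ at $0$, multiplied by $\operatorname{E}\big(|\det \mathbf X|_{\lambda^\perp}|\ \big|\ \mathbf X\lambda=0\big)$.

Put $s=\sum_i\lambda_i$, so that $1\le s^2\le m$. The density is proportional to $e^{-vs^2/2}$. The restriction $\mathbf X|_{\lambda^\perp}$ is independent of $\mathbf X\lambda$. In suitable orthonormal bases it is a standard Gaussian matrix with one row shifted by a vector of squared length $v(m-s^2)$. Its expected absolute determinant is proportional to the expected length of that row. Since $R(0)=1$ by Wendel's formula,

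$$R(v)=\operatorname{E}\Big[e^{-vs^2/2}\,F\big(v(m-s^2)\big)\Big],\qquad F(w)=\frac{\operatorname{E}\|G+\sqrt w\,e_1\|}{\operatorname{E}\|G\|}.$$

Here $G\sim N(0,I_d)$, and $\lambda$ is uniform on the positive part of the unit sphere.

The variable $\|G+\sqrt w\,e_1\|^2$ has the law $\chi^2_{d+2L}$, with $L$ Poisson of mean $w/2$. Also $\operatorname{E}\chi_{j+2}=(1+1/j)\operatorname{E}\chi_j$. Differentiating the Poisson mixture gives $0\le F'\le F/(2d)$. The integrand $f(v)$ in the formula for $R$ thus satisfies

$$\frac{m(s^2-1)}{2d}\le-\frac{f'(v)}{f(v)}\le\frac m2,\qquad e^{-mv/2}\le f(v)\le1.$$

The bounds on $R'$ follow from $\operatorname{E}s^2=1+2d/\pi$. For the limit, note that $s^2/m\to2/\pi$ in probability and $1\le F(vm)\le e^{vm/(2d)}\to1$. ∎

For (i) and (ii) we use a standard mixture of alternatives (Ingster and Suslina, 2003). Let $n\ge m^{3/2}$. We may take $x=0$ and $\theta=\sqrt v\,e_1$ with $v\le1/m$. Let

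$$\theta'=\big(\sqrt v+1/(2\sqrt n),\ \pm b,\dots,\pm b\big),\qquad b^2=1/(2n\sqrt d),$$

with independent uniform signs. The likelihood ratio of the mixture of the $P_{\theta'}^n$ with respect to $P_\theta^n$ has second moment $e^{1/4}\cosh(nb^2)^{d-1}\le e^{3/8}$. The total variation distance between the two laws is therefore below $0.4$.

All $\theta'$ have the same squared norm $v'$, which satisfies $v'-v\ge\sqrt{v/n}+\sqrt d/(4n)$ and $mv'\le3$. Lemma S.7 gives

$$D:=R(v)-R(v')\ge c\big(m\sqrt{v/n}+m^{3/2}/n\big).$$

Under $P_\theta$, the interval $J$ contains $R(v)$ with probability at least $0.9$, and $R(v')$ with probability at least $0.5$. Its expected length is thus at least $0.4D$. Since $mv\ge2(1-R(v))$, this proves (ii).

For (i), take $v=1/m$. Under $P_\theta^n$ or under the mixture, any estimator errs by at least $D/2$ with probability at least $0.3$. If $n<m^{3/2}$, regard $T$ as an estimator based on $\lceil m^{3/2}\rceil$ observations.

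For (iii), let $\theta\ne\theta'$. Let $y$ lie on the line through them, at distance $m^{-1/2}$ from $\theta$ on the side opposite to $\theta'$. By Lemma S.7,

$$\rho_\theta(y)-\rho_{\theta'}(y)\ge c\min\{1,\sqrt m\,\|\theta-\theta'\|\}.$$

Restrict $\theta$ to $\{\pm1/(2\sqrt n)\}^d$, and let $\widehat\theta$ minimize $\sup_y|T(y)-\rho_{\widehat\theta}(y)|$ over this cube. Let $U$ be the number of coordinates in which $\widehat\theta$ and $\theta$ differ. The triangle inequality gives

$$\sup_y|T(y)-\rho_\theta(y)|\ge c\min\{1,\sqrt{mU/n}\}\ge c\,(U/d)\min\{1,\sqrt{md/n}\}.$$

Neighboring vertices of the cube give sample laws at total variation distance below $1/2$. Under the uniform prior, each coordinate is therefore wrong with probability at least $1/4$, and $\operatorname{E}U\ge d/4$. ∎

### Proof of Theorem 4

By affine invariance, take $x=0$ and $\Sigma=I_d$. Write $\rho_n=\rho_n(0)$ and $v=\|\theta\|^2$. Passing to subsequences, assume $dv\to\beta$. Put

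$$\Xi=n\|\overline X_n\|^2,\qquad T=(\Xi-d)/\sqrt{2d}.$$

We show that $\rho_n$ is asymptotically a function of $T$ by matching second moments, in the spirit of Janson (1994). In Steps 1–3 we assume $\theta=0$, so that $\rho(0)=1$ and $T\to\xi$ in distribution.

*Step 1: the second moment.* Let $\omega_k$ be a coordinate of a uniform unit vector in $\mathbb R^k$. For two sample simplices with $j$ common vertices,

$$4^d\,\mathsf P(\text{both contain }0)=\operatorname{E}\Big(1+\frac2\pi\arcsin\omega_{k}\Big)^j,\qquad k=m+1-j. \tag{S.6}$$

This is a Gale duality computation; compare Hug and Schneider (2016) and Kabluchko (2026). The linear relations among the $2m-j$ vertices form a uniformly distributed $k$-dimensional subspace. Write it as $\{(\langle\gamma_i,u\rangle)_i:u\in\mathbb R^k\}$ with independent $\gamma_i\sim N(0,I_k)$.

The relation supported on the first simplex comes from a unit vector $u$ orthogonal to the $k-1$ vectors $\gamma_i$ that belong only to the second. Define $u'$ symmetrically, and give $u,u'$ independent random signs. They are independent and uniform. The probability in (S.6) is four times the probability that both relations are positive.

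Changing the sign of an unshared $\gamma_i$ does not affect $u$ or $u'$, so the unshared vertices contribute the factor $4^{-(m-j)}$. Given $u,u'$, each shared vertex contributes $\frac14(1+\frac2\pi\arcsin\langle u,u'\rangle)$. This proves (S.6).

It follows that $\operatorname{E}\rho_n^2=\operatorname{E}Y$, where $Y=(1+\frac2\pi\arcsin\omega_{m+1-J})^J$ and $J$ is hypergeometric with mean $\mu=m^2/n$. Suppose $\sigma_n\to\sigma\in(0,\infty)$. Then $\mu\asymp\sqrt d$, $J/\mu\to1$ in probability, and $Y\to\exp(\sqrt2\sigma\xi)$ in distribution.

To check uniform integrability, use $Y^2\le\min\{4^J,e^{2J|\omega|}\}$ and $\operatorname{E}e^{t\omega_k}\le e^{t^2/(2k)}$. Treating $J\le m/2$ and $J>m/2$ separately gives $\operatorname{E}(Y^2\mid J)\le2e^{4J^2/m}$. This is bounded on $\{J<e^6\mu\}$. For $j\ge e^6\mu$ it is at most $2e^{4j}$, while $\mathsf P(J=j)\le(e\mu/j)^j\le e^{-5j}$. So $\operatorname{E}Y^2$ is bounded, and

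$$\operatorname{E}\rho_n^2\to e^{\sigma^2}. \tag{S.7}$$

*Step 2: a likelihood ratio.* For $|a|<1$ put

$$L_a=(1+a)^{-d/2}\exp\Big(\frac{a\,\Xi}{2(1+a)}\Big).$$

This is the likelihood ratio of the law under which the $d$ rows of the data matrix are independent $N(0,I_n+(a/n)\mathbf 1\mathbf 1^{\mathsf T})$. For $a=b\sqrt{2/d}$ with $b$ fixed,

$$\log L_a=bT-b^2/2+o_{\mathsf P}(1),\qquad \operatorname{E}L_a^2=(1-a^2)^{-d/2}\to e^{b^2}. \tag{S.8}$$

Under that law, the line of linear relations among $X_1,\dots,X_m$ is distributed as the span of an $N\big(0,(I_m+(a/n)\mathbf 1\mathbf 1^{\mathsf T})^{-1}\big)$ vector. Integrating its density over the positive and negative orthants gives

$$\operatorname{E}[\rho_nL_a]=\sqrt{1+\frac{am}n}\ \operatorname{E}\exp\Big(-\frac a{2n}\Big(\sum_{i=1}^m|G_i|\Big)^2\Big), \tag{S.9}$$

with independent standard normal $G_i$. For $a\ge0$, compare Kabluchko and Zaporozhets (2020, Theorem 1.1). For $a=b\sqrt{2/d}$, the exponent in (S.9) is $-b\sigma_n(1+o_{\mathsf P}(1))$.

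*Step 3: the center.* In case (ii), take $b=-\sigma$. The exponential in (S.9) is bounded in $L^2$, because $(\sum|G_i|)^2\le m\sum G_i^2$ and $|a|m^2/n$ is bounded. Hence $\operatorname{E}[\rho_nL_a]\to e^{\sigma^2}$. Together with (S.7) and (S.8), this gives $\operatorname{E}(\rho_n-L_a)^2\to0$, so

$$\rho_n-\exp(-\sigma T-\sigma^2/2)\to0\quad\text{in probability}. \tag{S.10}$$

In case (iii), take $b=1$. Then $\operatorname{E}[\rho_nL_a]\to0$, while $L_a$ has a strictly positive limit in distribution. Hence $\rho_n\to0$ in probability.

In case (i), use (S.2). Lemma S.1 gives $\delta_1=0$, and (S.6) gives $\delta_2=(4/\pi^2)\operatorname{E}\arcsin^2\omega_d\sim4/(\pi^2d)$. By (S.3), the terms with $j\ge3$ sum to $O(\sigma_n^3)$. Thus $\operatorname{Var}\rho_n\sim\sigma_n^2$. Differentiating (S.9) at $a=0$ gives $\sqrt{d/2}\operatorname{E}[\rho_nT]=-md/(\pi n)$, so $\operatorname{E}[\rho_nT]\sim-\sigma_n$. As $\operatorname{E}T=0$ and $\operatorname{E}T^2=1$, we conclude that $(\rho_n-1)/\sigma_n+T\to0$ in $L^2$.

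*Step 4: general $\theta$.* By Lemma S.7, $\rho(0)\to e^{-\beta/\pi}>0$. The first claim in (i) now follows from Theorem 1.

In cases (ii) and (iii) we have $n=O(d^{3/2})$. By rotation invariance, the law of $(\rho_n,T)$ is unchanged if $\theta$ is drawn uniformly from $\{\pm\sqrt{v/d}\}^d$. The likelihood ratio of this mixture with respect to $P_0^n$ has second moment $\cosh(nv/d)^d\le\exp(n^2v^2/(2d))$, which is bounded. Convergence in probability under $P_0^n$ therefore carries over. This proves (iii) and extends (S.10).

Finally, $\Xi$ is non-central $\chi_d^2$ with parameter $nv$. In case (ii), $nv/\sqrt{2d}\to\beta/(\pi\sigma)$, so $T\to\xi+\beta/(\pi\sigma)$ in distribution. By (S.10), $\rho_n\to e^{-\beta/\pi}\exp(-\sigma\xi-\sigma^2/2)$ in distribution, which is (ii). ∎

### Proofs of the corollaries

*Corollary 5.* The set $I_n$ is a sublevel set of a convex quadratic, and its coverage follows from Theorem 1 and Chebyshev's inequality. On $[0,1]$, $V_n$ is Lipschitz with constant $\ell=4m/n+10m^3/n^2\le Cm^{3/2}/n$. For $r\in I_n$ we have $|r-\rho|\le|\rho_n(x)-\rho|+\sqrt{(V_n(\rho)+\ell|r-\rho|)/\alpha}$, and hence

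$$|r-\rho|\le2|\rho_n(x)-\rho|+2\sqrt{V_n(\rho)/\alpha}+\ell/\alpha.$$

Taking expectations proves (i). For (ii), insert $1-\rho\le(1-\rho_n)_++|\rho_n-\rho|$ in Theorem 2 and solve for $|\rho_n-\rho|$. ∎

*Corollary 6.* On the event of Theorem 2, $\rho_n(\widehat\theta)\ge\rho_n(\theta)\ge1-C\eta$. Corollary 5(ii) then gives $1-\rho(\widehat\theta)\le C\eta$. Let $v$ be the squared Mahalanobis distance of $\widehat\theta$ from $\theta$. Lemma S.7 and affine invariance give $1-\rho(\widehat\theta)\ge(2/\pi)(1-e^{-mv/2})$. For small $\eta$ this forces $mv\le C\eta$. ∎

*Corollary 7.* Each subsample is a Gaussian random sample of size $n_0$. By Theorem 4(iii), for every $\varepsilon>0$ the expected fraction of subsamples with normalized depth above $\varepsilon$ tends to zero. Both quantiles in (2) thus tend to zero in probability, while $\rho_n(x)\to1$.

Fix $\varepsilon\in(0,1/2)$. Up to an event of vanishing probability, coverage implies that

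$$\frac{1-\rho_n(x)}{\sigma_n}\in[(1-\varepsilon)z_n,(1+\varepsilon)z_n]$$

for one of the two deterministic values $z_n=(n_0/n)^\gamma/\sigma_n$, $\gamma\in\{1/2,1\}$. By Theorem 4(i), the upper limit of the coverage probability is at most $2\sup_{z>0}\mathsf P(|\xi-z|\le\varepsilon z)\le C\varepsilon$. Let $\varepsilon\to0$. ∎
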